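# Rigidity and sharp order barriers for the numerical approximation of nonequilibrium steady states

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Brownian and Langevin dynamics with a gradient force, an integrator can have a much higher order for the invariant measure than its weak order. We show that this gain disappears for general smooth, dissipative forces with bounded derivatives. Consider a one step method that is local and treats uncoupled systems independently. If it has order $r$ for the invariant measure for all such forces in all dimensions, then it has local weak order $r$, up to a rescaling of the stepsize and, for postprocessed methods, a conjugation. We then determine the highest order for position averages that strongly stable linear multistep methods with finitely correlated Gaussian noise can have for these forces. It is three for Brownian dynamics and seven for Langevin dynamics. Both values are attained by explicit schemes that use one force evaluation and one Gaussian vector per step.

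*Keywords:* stochastic differential equations, invariant measure, nonequilibrium steady state, weak order, linear multistep methods, order barrier.

*AMS subject classification:* 65C30, 60H35, 65L06, 37M25

## 1 Introduction

This paper concerns two families of stochastic differential equations (SDEs), namely Brownian dynamics
$$dq=f(q)\,dt+\sigma\,dW \tag{1}$$
and Langevin dynamics
$$dq=p\,dt,\qquad dp=(f(q)-\gamma p)\,dt+\sigma\,dW. \tag{2}$$
Here $q\in\mathbb R^d$, the constants $\sigma,\gamma>0$ are fixed, and $W$ is a standard Wiener process. We set $m=1$ for (1) and $m=2$ for (2). For a dissipative force $f$ there is a unique invariant measure $\mu$. A numerical solution $(X_n)$ with stepsize $h$ has order $r$ for this measure if, for smooth test functions $\phi$,
$$e(\phi,h):=\lim_{N\to\infty}\frac1N\sum_{n=1}^N\phi(X_n)-\mu(\phi)=O(h^r). \tag{3}$$

If $f=-\nabla V$, then $\mu$ is a Gibbs measure, and $r$ can exceed the weak order. Abdulle, Vilmart and Zygalakis [1] gave sufficient conditions for (3) and showed that a modification of the drift raises $r$ arbitrarily. Splitting methods [2], postprocessed methods [21] and Runge–Kutta methods [10] offer similar gains.

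If $f$ is not a gradient, $\mu$ is a nonequilibrium steady state. Its density is in general unknown, so neither a Metropolis correction nor the modified drift of [1] can be computed. Weak order $r$ is still sufficient for (3) [13, 20], and first and second order splittings are analyzed in [12]. This leaves two questions. Can a method that does not know $\mu$ do better than its weak order? And which order can be reached at the cost of the Euler–Maruyama method?

Our first result, Theorem 3.1, gives a negative answer to the first question for one step methods that are local and treat uncoupled systems independently. If such a method has order $r$ for $\mu$ for all forces satisfying Assumption 2.1, in all dimensions, then it has local weak order $r$, up to a rescaling of $h$ and conjugation by its postprocessor. For example, the usual splittings of (2) reach any order at equilibrium [2], but have order at most two for general steady states in phase space.

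Our second result answers the other question for strongly stable linear multistep methods with finitely correlated Gaussian noise. For general forces, their optimal order for position averages is $4m-1$ (Theorems 4.1 and 5.1). The optimal methods are the Adams–Bashforth scheme of order three and a Störmer scheme of order seven, each driven by a suitable moving average of Gaussian vectors.

Correlated noise appears in the method of Leimkuhler and Matthews [11]. To our knowledge, two is the highest order previously proved for (1), or for (2) at fixed friction, with one force evaluation per step and no derivatives. See [3, 16, 22] for recent schemes of that order. The method of [15] uses two evaluations and has order three, in Wasserstein distance, for strongly convex potentials. Multistep methods have been studied for mean square approximation [4].

Theorem 3.1 is a stochastic counterpart of the rigidity theorem of Ge and Marsden [7], and Theorem 4.1 is a barrier in the spirit of Dahlquist [5]. The proof of Theorem 5.1 combines error expansions as in [6, 20] with two ideas from lattice field theory: improvement by local corrections [19] and power counting [14].

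Section 2 fixes the setting. Section 3 proves the rigidity theorem and Section 4 the multistep barrier. The optimal integrators are constructed and analyzed in Section 5. Technical proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Setting

Let $X=q$ if $m=1$ and $X=(q,p)$ if $m=2$, and let $Qx$ denote the position. Then
$$dX=b(X)\,dt+\sigma B\,dW,\qquad b(x)=Jx+Bf(Qx),$$
with $J=0$, $B=I$ for $m=1$, and $J(q,p)=(p,-\gamma p)$, $Bu=(0,u)$ for $m=2$. Equivalently, $\Lambda(d/dt)q=f(q)+\sigma\dot W$, where $\Lambda(s)=s$ or $\Lambda(s)=s^2+\gamma s$. We have $Qe^{tJ}B=\kappa(t)I$, where $\kappa=1$ or $\kappa(t)=(1-e^{-\gamma t})/\gamma$.

The generator is $\mathcal L$ and the semigroup is $P_t$. The spaces $C_P^\infty$ and $C_b^\infty$ consist of smooth functions that, together with all their derivatives, have polynomial growth or are bounded, respectively. We write $\langle\omega\rangle=1+|\omega|$ and $t_n=nh$. The letters $C,\delta$ denote generic positive constants.

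**Assumption 2.1.** *The force $f$ is smooth and its derivatives of positive order are bounded. For some positive definite matrix $M$,*
$$x^TMb(x)\le C-\delta|x|^2. \tag{4}$$

We call such forces *admissible*. Linear forces for which $b$ is asymptotically stable are admissible. The class is closed under addition of functions in $C_b^\infty$ and under direct sums $(f\oplus f')(q,q')=(f(q),f'(q'))$.

**Lemma 2.2.** *Let $f$ be admissible. There is a unique invariant measure $\mu$, which has full support and finite moments. For $t>0$, the law $P_t(x,\cdot)$ has a smooth density. If the derivatives of $\psi$ of order at most $l$ are bounded by $\langle x\rangle^a$, then*
$$|\nabla^l(P_t\psi-\mu(\psi))(x)|\le Ce^{-\delta t}\langle x\rangle^{a'}, \tag{5}$$
*where $C,\delta,a'$ do not depend on $\psi,t,x$.*

### 2.2 One step methods

Consider a method $X_{n+1}=\Psi(X_n,h,\xi_n)$, defined for all admissible forces in all dimensions. Its output is $\bar X_n=\bar\Psi(X_n,h,\bar\xi_n)$, where the postprocessor $\bar\Psi$ may be the identity.

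**Assumption 2.3.**

1. *(Expansion.) For $\phi\in C_P^\infty$, the functions $\mathbb E\phi(\Psi(x,h,\xi))$ and $\mathbb E\phi(\bar\Psi(x,h,\bar\xi))$ have asymptotic expansions $A\phi$ and $\bar A\phi$, with remainders of polynomial growth, where*
$$A=I+h\mathcal L+h^2A_1+\cdots,\qquad \bar A=I+h\bar A_1+\cdots. \tag{6}$$
*The $A_j,\bar A_j$ are differential operators with coefficients in $C_P^\infty$.*
2. *(Locality.) If two forces agree on an open set of positions, then their operators $A_j,\bar A_j$ agree over this set.*
3. *(Separability.) $A^{f\oplus f'}=A^f\otimes A^{f'}$, and the same holds for $\bar A$.*

Runge–Kutta, Taylor and splitting methods with deterministic coefficients and independent noise components are local and separable.

We say that the method has *order $r$ for general forces* if two conditions hold for every admissible $f$. First, for small $h$ the chain has an invariant law $\mu^h$, each moment of which stays bounded as $h\to0$. Second, the corresponding law $\bar\mu^h$ of the output satisfies $\bar\mu^h(\phi)-\mu(\phi)=O(h^r)$ for all $\phi\in C_P^\infty(\mathbb R^{md})$.

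### 2.3 Linear multistep methods

We also consider approximations $Y_n$ of $q(t_n)$ defined by
$$\sum_{j=0}^k\alpha_jY_{n-j}=h^m\sum_{j=0}^k\beta_jf(Y_{n-j})+\sigma h^{m-1/2}\,\Xi_n. \tag{7}$$
Here $(\Xi_n)$ is stationary, centered and Gaussian, with $\mathbb E\,\Xi_n\Xi_{n+j}^T=R_jI$ and $R_j=0$ for $|j|>k$. The real coefficients $\alpha_j,\beta_j,R_j$ are smooth functions of $h\in[0,h_0]$ and do not depend on $f$ or $d$. Put
$$\alpha(z)=\sum_j\alpha_jz^j,\qquad\beta(z)=\sum_j\beta_jz^j,\qquad\hat R(\theta)=\sum_jR_je^{ij\theta}.$$
The method is *consistent* if $h^{-m}\alpha(e^{-hs})\to\Lambda(s)$, $\beta(1)\to1$ and $\hat R(0)\to1$ as $h\to0$. It is *strongly stable* if, at $h=0$, the only zero of $\alpha$ in $|z|\le1$ is $z=1$. Examples are the $\theta$-method, the Leimkuhler–Matthews method and the position recursion of BAOAB [11].

For (7), *order $r$ for general forces* means that (3) holds, with $Y_n$ in place of $X_n$, for every admissible $f$ in every dimension and every $\phi\in C_P^\infty(\mathbb R^d)$.

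## 3 Main result: rigidity of the order for the invariant measure

**Theorem 3.1.** *Let a method for (1) or (2) satisfy Assumption 2.3 and have integer order $r\ge1$ for general forces. Then there is a polynomial $\tau(h)=h+\tau_1h^2+\dots+\tau_{r-1}h^r$, independent of $f$ and $d$, such that for every admissible force*
$$\bar A^{-1}A\bar A=e^{\tau(h)\mathcal L}+O(h^{r+1}) \tag{8}$$
*as formal series. In particular, a method without postprocessor has local weak order $r$ as an approximation of the solution at time $\tau(h)$.*

### 3.1 Perturbations that preserve every steady state

Let $L=(L^f)$ be a family of differential operators with coefficients in $C_P^\infty$ and $L1=0$. In this subsection we assume that $L$ is local, that it is additive in the sense that $L^{f\oplus f'}=L^f\otimes I+I\otimes L^{f'}$, and that
$$\mu(L\phi)=0\quad\text{for every admissible force and every }\phi\in C_P^\infty. \tag{9}$$

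The first step is to perturb the force away from the support of $\phi$. In (2) the force cannot depend on the momentum. We therefore add coordinates that record the past of the trajectory.

**Lemma 3.2.** *Let $K\subset\mathbb R^d$ be compact with connected complement, and let $\phi\in C_c^\infty$ vanish for $q\notin K$. Then $L\phi=\mathcal L\psi$ for some $\psi\in C_P^\infty$ that vanishes for $q\notin K$.*

*Proof.* By (5) and (9), $\psi=-\int_0^\infty P_tL\phi\,dt$ belongs to $C_P^\infty$ and solves $\mathcal L\psi=L\phi$. It suffices to show that $\psi$ is constant for $q\notin K$.

Take $F\in C_c^\infty(K^c,\mathbb R^d)$, functions $\eta_1,\dots,\eta_n\in C_c^\infty(K^c)$, numbers $a_i>0$, and $G\in C_b^\infty(\mathbb R^n)$. On $\mathbb R^{d+n}$ consider the admissible force
$$f_\varepsilon(q,q')=\Big(f(q)+\varepsilon F(q)G(q'),\ \big(-a_iq_i'+\eta_i(q)\big)_{i\le n}\Big),$$
with invariant measure $\mu_\varepsilon$. Near $K\times\mathbb R^n$ this force is a direct sum with first summand $f$. Hence $L^{f_\varepsilon}\phi=L\phi$, and (9) gives $\mu_\varepsilon(\mathcal L\psi)=0$. Invariance of $\mu_\varepsilon$, tested on $\psi$, now yields
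$$\mu_\varepsilon\big(G\,F\cdot B^T\nabla\psi\big)=0\qquad(\varepsilon\ne0).$$
The $\mu_\varepsilon$ have uniformly bounded moments by (4), and every limit point as $\varepsilon\to0$ is invariant for $f_0$. The identity therefore also holds for $\varepsilon=0$.

For $\varepsilon=0$, let $X$ be the stationary solution with force $f$. The stationary auxiliary positions at time zero are the sum of a Gaussian vector independent of $X$ and the variables $Z_{a_i,\eta_i}$, where
$$Z_{a,\eta}=\int_0^\infty k_a(s)\,\eta(q(-s))\,ds.$$
Here $k_a(s)=e^{-as}$ for $m=1$. For $m=2$ and $a=\omega^2+\gamma^2/4$, we have $k_a(s)=e^{-\gamma s/2}\sin(\omega s)/\omega$.

Take for $G$ the real and imaginary parts of $e^{i\xi\cdot q'}$. It follows that $(F\cdot B^T\nabla\psi)(X(0))$ has zero conditional expectation given the $\sigma$-algebra $\mathcal G$ generated by all the $Z_{a,\eta}$. By inversion of the Laplace or sine transform, every $\eta(q(-s))$ is $\mathcal G$-measurable. So are the event $\{q(0)\notin K\}$ and, on this event, $X(0)$, because $p(0)$ is the left derivative of $q$. Thus $(F\cdot B^T\nabla\psi)(X(0))=0$ almost surely.

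Since $\mu$ has full support, $B^T\nabla\psi=0$ for $q\notin K$. If $m=2$, we also have $0=\mathcal L\psi=p\cdot\nabla_q\psi$ there. In both cases $\psi$ is constant over $K^c$. $\square$

**Proposition 3.3.** *There is a constant $c$, independent of $f$ and $d$, such that $L=c\mathcal L$.*

*Proof.* For $\lambda\in i\mathbb R\setminus\{0\}$, define
$$\mathcal R_\lambda\phi(x)=\frac{\mu(\phi)}\lambda+\int_0^\infty e^{-\lambda t}\big(P_t\phi(x)-\mu(\phi)\big)\,dt.$$
By (5), this is the integral of $\phi$ against a complex measure with finite moments. It satisfies $\mathcal R_\lambda\mathcal L\phi=\lambda\mathcal R_\lambda\phi-\phi$. Moreover, $\lambda\mathcal R_\lambda\phi(x)$ extends holomorphically to $\operatorname{Re}\lambda>-\delta$, with value $\mu(\phi)$ at zero.

For $i=1,2,3$, choose an admissible force $f_i$, a closed ball $K_i$, a point $x_i$ with $Qx_i\notin K_i$, and a nonzero function $\phi_i\ge0$ in $C_c^\infty$ supported over $K_i$. Apply Lemma 3.2 to $f_1\oplus f_2\oplus f_3$ and $K_1\times K_2\times K_3$. This gives
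$$L(\phi_1\otimes\phi_2\otimes\phi_3)=(\mathcal L_1+\mathcal L_2+\mathcal L_3)\psi,$$
where $\psi$ vanishes whenever its $i$th argument equals $x_i$ for some $i$.

Integrate this identity against the product of the three measures $\mathcal R_{\lambda_i}(x_i,\cdot)$, with $\lambda_1+\lambda_2+\lambda_3=0$. The right side gives zero. By additivity, for small $\lambda_i$,
$$c_1(\lambda_1)+c_2(\lambda_2)+c_3(\lambda_3)=0,\qquad c_i(\lambda)=\frac{\mathcal R_\lambda L\phi_i(x_i)}{\mathcal R_\lambda\phi_i(x_i)}. \tag{10}$$
Each $c_i$ is holomorphic near zero, since $\phi_i$ has positive mean, and $c_i(0)=0$ by (9). Differentiating (10) gives $c_1'(\lambda_1)=c_2'(\lambda_2)$. Hence $c_i(\lambda)=c\lambda$, with the same $c$ for all choices of the data.

Put $L'=L-c\mathcal L$ and drop the index. Since $\phi(x)=0$, we have $\mathcal R_\lambda L'\phi(x)=0$. Analytic continuation and uniqueness of Laplace transforms give $P_tL'\phi(x)=0$ for all $t$.

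Let $\rho_t$ be the smooth density of $P_t(x,\cdot)$. Varying $\phi$ shows that $L'^*\rho_t=0$ off the set $\{q=Qx\}$, and hence everywhere by continuity. Therefore $P_tL'\phi(x)=0$ for all $\phi\in C_c^\infty$. Letting $t\to0$ gives $L'=0$. $\square$

### 3.2 Proof of the theorem and consequences

*Proof of Theorem 3.1.* Write $\tilde A=\bar A^{-1}A\bar A=I+\sum_{j\ge0}h^{j+1}\tilde A_j$, so that $\tilde A_0=\mathcal L$. With all series truncated after degree $r$, invariance of $\mu^h$ gives
$$\bar\mu^h\big((\tilde A-I)\phi\big)=\mu^h\big((A-I)\bar A\phi\big)+O(h^{r+1})=O(h^{r+1}).$$
Replacing $\bar\mu^h$ by $\mu$ on the left costs $O(h^{r+1})$. Thus $\mu(\tilde A_j\phi)=0$ for $j<r$. These are the order conditions of [1].

Now write $\log\tilde A=h\mathcal L+\sum_{j\ge1}h^{j+1}L_j$. Each $L_j$ is a linear combination of products of $\tilde A_0,\dots,\tilde A_j$. It is therefore local, annihilates constants, and satisfies (9) if $j<r$. It is additive by separability. Proposition 3.3 gives $L_j=\tau_j\mathcal L$ for $j<r$, which proves (8). $\square$

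**Corollary 3.4.** *Consider a method for (2), without postprocessor, composed of finitely many substeps of three kinds: $q\mapsto q+a_ihp$, $p\mapsto p+b_ihf(q)$, and exact Ornstein–Uhlenbeck steps for $p$ of length $o_ih$. Assume that the coefficients are real constants, with $o_i\ge0$ and $\sum a_i=\sum b_i=\sum o_i=1$. Then the order for general forces is at most two.*

*Proof.* The last step below is a version of the classical argument on positive splitting coefficients [17, 18]. Suppose that the order is three. Use (8) near a position around which $f$ vanishes. There the momentum is advanced exactly, so $\tau(h)=h+O(h^4)$.

The position increment is $h\sum_ia_ip(u_ih)$, where the $u_i\in[0,1]$ are partial sums of the $o_i$. Put $S(u)=\sum_{u_i>u}a_i$. Matching the mean and variance of this increment through order $h^3$ gives
$$\int_0^1S\,du=\tfrac12,\qquad\int_0^1uS\,du=\tfrac16,\qquad\int_0^1S^2\,du=\tfrac13.$$
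Hence $\int_0^1(S-1+u)^2du=0$, which is impossible for a step function. $\square$

**Remark 3.5.** The modified drift of [1] does not contradict Theorem 3.1. It involves the invariant density, which for general forces depends nonlocally on $f$. Separability cannot simply be omitted either. The exact solution sampled at independent exponential time intervals has $A=(I-h\mathcal L)^{-1}$. It preserves $\mu$ but violates (8) for $r=2$.

**Remark 3.6.** For $m=1$, rigidity already appears in linear response. The proof of Lemma 3.2 then works with $G=1$ and no auxiliary coordinates. It needs (9) only for $f$, and up to $o(\varepsilon)$ for $f+\varepsilon F$. Direct sums of gradients are gradients. So if $L_1,\dots,L_{r-1}$ satisfy these weaker conditions for all admissible gradient forces $f$ and all $F\in C_c^\infty$, then (8) holds for all admissible gradient forces.

## 4 An order barrier for linear multistep methods

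**Theorem 4.1.** *A consistent, strongly stable method (7), explicit or implicit and with any number of steps, has order at most $4m-1$ for general forces.*

*Proof.* Suppose that the method has some order $r>4m-1$. Evaluate $\alpha,\beta$ at $z=e^{-i\theta}$, and set $D=\alpha+h^m\beta$.

By consistency, the leading Taylor term of $D$ at $(h,\theta)=(0,0)$ is $h^m(\Lambda(i\theta/h)+1)$. This form has no real zero other than the origin. Together with strong stability, this gives $|D|\asymp(h+|\theta|)^m$ for small $h$ and $|\theta|\le\pi$. The polynomial $\alpha+h^m\beta$ has no zeros in the closed unit disc, because the roots of $\Lambda+1$ have negative real part.

For $\theta=h\omega\in[-\pi,\pi]$ define
$$v_h(\omega)=\frac{h^m\beta}{D}=O(\langle\omega\rangle^{-m}),\qquad S_h(\omega)=\frac{h^{2m}\hat R}{|D|^2}=O(\langle\omega\rangle^{-2m}). \tag{11}$$
For the force $-q$, these are the transfer function and, up to the factor $\sigma^2/2\pi$, the stationary spectral density. We extend them periodically. As $h\to0$ they converge to their exact counterparts $v=1/(\Lambda(i\omega)+1)$ and $S=|v|^2$.

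*Step 1: test problems.* We claim that, for all polynomials $\Phi$, the integrals
$$\int S_h\,\Phi(v_h,\bar v_h)\,d\omega, \tag{12}$$
$$\iint S_h(\omega_1)S_h(\omega_2)\,|v_3|^2\,\Phi(v_1,\bar v_1,v_2,\bar v_2,v_3,\bar v_3)\,d\omega_1d\omega_2 \tag{13}$$
differ from their exact counterparts by $o(h^{4m-1})$. Here $v_i=v_h(\omega_i)$ and $\omega_3=\omega_1+\omega_2$. The integration variables range over $[-\pi/h,\pi/h]$, and over $\mathbb R$ in the exact case.

Call a *chain with input $u$* a system with forces $-q^0+u$ and $-q^a+q^{a-1}$, $1\le a\le n$. For $u=0$ it is admissible. Its stationary numerical solution satisfies
$$\mathbb E[Y^aY^b]-\mathbb E[Y^{a-1}Y^{b-1}]=\frac{\sigma^2}{2\pi}\int S_hv_h^a\bar v_h^b\,d\omega,$$
with the convention $Y^{-1}=0$. The same formula holds for the SDE. This proves the claim for (12).

Next take two chains $Y,Y'$ without input, and two chains $Z,Z'$ with inputs $G(Y^a,Y'^b)$ and $G'(Y^{a'},Y'^{b'})$. If both $G$ and $G'$ are the product of their arguments, then $\mathbb E[Z^cZ'^{c'}]$ is a constant multiple of (13) with $\Phi=v_1^a\bar v_1^{a'}v_2^b\bar v_2^{b'}v_3^c\bar v_3^{c'}$.

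This system is admissible when $G,G'\in C_b^\infty$, so we pass to the product by truncation. The error in $\mathbb E[Z^cZ'^{c'}]$ is a continuous bilinear form in $(G,G')$ on the Fréchet space $C_b^\infty$, and it is $O(h^r)$ for each pair. By the uniform boundedness principle, it is at most $Ch^r\|G\|_{C^l}\|G'\|_{C^l}$ for some $l$. Cut off the product at radius $\log(1/h)$. Since $Y,Y'$ are Gaussian with bounded variances and $v_h$ is bounded, this changes the expectations by less than any power of $h$. The claim for (13) follows.

*Step 2: algebraic relations persist.* Let $\Theta$ be a polynomial in the variables of (12) or (13) that vanishes identically when $v_h$ is replaced by $v$. We show that, at all fixed frequencies,
$$\Theta=O(h^{4m}). \tag{14}$$
We can write $\Theta$ as a smooth function of $h$ and the angles, divided by powers of the corresponding $|D|^2$. Suppose that (14) fails, and let $n$ be the degree of the first nonzero Taylor term of this numerator. Then, for some integer $l\le4m-1$, the function $h^{-l}\Theta$ converges to a continuous function $\vartheta\not\equiv0$ and is bounded by $C\langle\omega\rangle^n$.

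Apply Step 1 to $\Theta|v_h|^{2n}\Phi$, or to $\Theta|v_1v_2|^{2n}\Phi$, and divide by $h^l$. Dominated convergence shows that $\vartheta$, multiplied by a positive weight, is integrable and orthogonal to all polynomials $\Phi$. The function $v$ is continuous and injective on $\mathbb R\cup\{\infty\}$. The Stone–Weierstrass theorem therefore gives $\vartheta=0$, a contradiction.

*Step 3: the method is symmetric.* Put $\Lambda_h=1/v_h-1=h^{-m}\alpha/\beta$. Let $\ell=\operatorname{Re}$ if $m=1$ and $\ell=\operatorname{Im}$ if $m=2$. The function
$$\mathcal Q(w)=\ell(w)^2+(m-1)\gamma^2\operatorname{Re}w$$
vanishes at $w=\Lambda(i\omega)$. Step 2 therefore applies to
$$\Theta=|v_h|^4\mathcal Q(\Lambda_h)=\frac{h^{2m}N}{|D|^4},\qquad N=\ell(\alpha\bar\beta)^2+(m-1)\gamma^2h^2|\beta|^2\operatorname{Re}(\alpha\bar\beta).$$
It gives $N(h,h\omega)=O(h^{6m})$ for each $\omega$. Since $N$ is smooth, $|N|\le C(h+|\theta|)^{6m}$. Step 1 with $\Phi=\Theta$ now reads
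$$h^{4m-1}\int_{-\pi}^\pi\frac{\hat R\,N}{|D|^6}\,d\theta=o(h^{4m-1}).$$
The integrand is uniformly bounded, so at $h=0$ we obtain
$$\int_{-\pi}^\pi\frac{\hat R\,\ell(\alpha\bar\beta)^2}{|\alpha|^6}\,d\theta=0.$$
As $\hat R\ge0$ is a nonzero trigonometric polynomial, $\ell(\alpha\bar\beta)\equiv0$.

Consequently, the rational function $u=\beta/\alpha$ at $h=0$ satisfies $u(1/z)=(-1)^mu(z)$. By strong stability, its only pole on the Riemann sphere is $z=1$. Consistency then leaves only $u(e^{-s})=\frac12\coth(s/2)$ for $m=1$, and $u(e^{-s})=(2\sinh(s/2))^{-2}+u_0$, with $u_0$ constant, for $m=2$. In these two cases, respectively,
$$s\,u(e^{-s})=1+\frac{s^2}{12}+\cdots,\qquad s^2u(e^{-s})=1+\Big(u_0-\frac1{12}\Big)s^2+\frac{s^4}{240}+\cdots. \tag{15}$$

*Step 4: the remaining methods fail.* Apply Step 2 to
$$\Theta=|v_1v_2v_3|^2\operatorname{Im}(1/v_3-1/v_1-1/v_2).$$
It shows that $\operatorname{Im}\Lambda_h(\omega)$ is additive in $\omega$ up to $O(h^{4m})$. Its Taylor coefficients in $h$ are polynomials in $\omega$, so those of degree less than $4m$ in $h$ are linear in $\omega$. For $m=2$, the relation $\mathcal Q(\Lambda_h)=O(h^8)$ shows in addition that the corresponding coefficients of $\operatorname{Re}\Lambda_h$ are multiples of $\omega^2$.

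The coefficient of $h^j\omega^{j+m}$ in $\Lambda_h$ is the coefficient of $\theta^{j+m}$ in $1/u(e^{-i\theta})$. It must therefore vanish for $j=2$ if $m=1$, and for $j=2,4$ if $m=2$. This contradicts (15). $\square$

## 5 Integrators of optimal order

From now on, $r=k=4m-1$.

### 5.1 Construction

Take $\alpha(z)=1-z$ for $m=1$ and $\alpha(z)=(1-z)(1-e^{-\gamma h}z)$ for $m=2$. Put
$$\beta(z)=h^{1-m}\alpha(z)\sum_{j\ge1}w_j\kappa(jh)z^j,$$
where $w_j=1$ except for
$$\begin{aligned}m=1:&\quad(w_1,w_2)=\tfrac1{12}(23,\ 7),\\ m=2:&\quad(w_1,\dots,w_5)=\tfrac1{60480}(84199,\ 37738,\ 75242,\ 55031,\ 61343).\end{aligned}$$
These are classical Adams and Gregory weights, and $\beta$ is a polynomial of degree $k$ with $\beta_0=0$. With $\zeta$ denoting the Riemann zeta function, direct summation gives
$$\sum_{j\ge1}(w_j-1)j^l=-\zeta(-l),\qquad m-1\le l\le r-2. \tag{16}$$

For the exact solution with $f=0$, the relation (7) holds with a noise whose symbol is $\hat R^0=1$ if $m=1$. If $m=2$, with $\nu=\gamma h$, it is
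$$\hat R^0(\theta)=\nu^{-3}\Big[\nu(1+e^{-2\nu})-1+e^{-2\nu}+\big(1-e^{-2\nu}-2\nu e^{-\nu}\big)\cos\theta\Big].$$
We replace this symbol by
$$\hat R(\theta)=\hat R^0(\theta)+2|\alpha(e^{i\theta})|^2\sum_{j\ge1}g_j\cos j\theta. \tag{17}$$
The $g_j$ are required to satisfy
$$\sum_{j\ge1}w_j\kappa(jh)g_j\,j^l=0,\qquad0\le l<m, \tag{18}$$
and
$$\begin{aligned}m=1:&\quad\sum_{j\ge1}g_j=-\frac1{24},\\ m=2:&\quad\sum_{j\ge1}g_j=-\frac1{1440}+\frac{\gamma^2h^2}{60480},\qquad\sum_{j\ge1}j^2g_j=\frac1{3024}.\end{aligned} \tag{19}$$
We also set $g_0=0$ and $g_{-j}=g_j$.

**Brownian dynamics.** Take $g_1=7/384$, $g_2=-23/384$ and $g_j=0$ for $j>2$. Then $\hat R\ge3/8$, and the method is
$$Y_n=Y_{n-1}+\frac h{12}\big(23f(Y_{n-1})-16f(Y_{n-2})+5f(Y_{n-3})\big)+\sigma\sqrt h\,\Xi_n,$$
$$(R_0,R_1,R_2,R_3)=\tfrac1{384}(370,\ 37,\ -53,\ 23).$$

**Langevin dynamics.** Use the four unknowns $g_1,g_2,g_3,g_5$, and divide (18) by $h$. At $h=0$ the linear system has a determinant of modulus approximately $24.2$. Its solution, rounded to three decimals, is
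$$1440\,(g_1,g_2,g_3,g_5)=(-4.465,\ 2.188,\ 2.234,\ -0.957).$$
Thus $\sum_{j\ge1}|g_j|<1/144$. At $h=0$ we have $\hat R^0=(2+\cos\theta)/3$, so $\hat R\ge\frac13-\frac{32}{144}>0$. For small $h$, the $g_j$ are therefore smooth in $h$ and $\hat R$ is positive.

In both cases, the Fejér–Riesz factorization gives $\hat R=|c(e^{i\theta})|^2$, where $c$ is a real polynomial of degree at most $k$ with $c(1)>0$ and no zeros in $|z|\le1$. It is smooth in $h$, because $\log c$ is the Herglotz integral of $\frac12\log\hat R$. We take $\Xi_n=\sum_jc_j\xi_{n-j}$ with independent $\xi_n\sim\mathcal N(0,I)$. Both methods are explicit, consistent and strongly stable.

**Theorem 5.1.** *Let $f$ be admissible and $\phi\in C_P^\infty(\mathbb R^d)$, or let $f$ and $\phi$ be smooth on $\mathbb T^d$. There are $C,h_0>0$ such that, for $h\le h_0$ and any starting values, the time averages of $\phi(Y_n)$ for the methods above converge almost surely, and*
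$$|e(\phi,h)|\le Ch^3\ \text{ for (1)},\qquad|e(\phi,h)|\le Ch^7\ \text{ for (2)}.$$

We give the proof on $\mathbb R^d$. On the torus it is the same, with growth and moments measured in $p$ only and with the Lyapunov function $1+|p|^2$.

### 5.2 Series expansion of the numerical averages

Polynomial division of $c$ by $\alpha$, with quotient $\tilde c$, puts the method in the form
$$\begin{aligned}x_{n+1}&=e^{hJ}(x_n+hBF_n)+\sigma\sqrt h\,B_h\xi_{n+1},\qquad F_n=f(Y_n),\\ Y_n&=Qx_n+h\sum_{j=1}^k(w_j-1)\kappa(jh)F_{n-j}+\sigma h^{m-1/2}\sum_{j=0}^k\tilde c_j\xi_{n-j}.\end{aligned} \tag{20}$$
For $m=1$, $B_h=I$. For $m=2$, if the remainder of the division is $c_0'+c_1'z$, then
$$B_hu=\big(hc_0'u,\ h(c_1'+e^{-\gamma h}c_0')u/\kappa(h)\big).$$
Thus $B_h$ and $\tilde c$ are smooth in $h$, and $B_0=B$. With $y_n=(F_{n-1},\dots,F_{n-k},\xi_n,\dots,\xi_{n-k})$, the pair $(x_n,y_n)$ is a Markov chain.

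**Lemma 5.2.** *Let $f$ be admissible. For initial laws with bounded moments, each moment of $(x_n,y_n)$ is bounded uniformly in $n$ and in small $h$. There is a stationary solution with such bounds. From every initial state, the time averages of $\phi(Y_n)$ converge almost surely to the stationary mean.*

It is convenient to switch the force on smoothly. Fix a smooth function $\chi_0$ equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Use the force $\chi_0(t)f$ in the SDE and $F_n=\chi_0(t_n)f(Y_n)$ in (20). Fix $\chi\in C_c^\infty(0,1)$ with integral one, and for $T\ge3$ put
$$\mathcal A_T=h\sum_n\chi(t_n-T)\,\mathbb E\phi(Y_n).$$

**Proposition 5.3.** *Let $f$ be smooth with bounded derivatives. There are smooth functions $V_j(t,x,y)$, depending on $T$ but not on $h$, such that every solution started at a time $t_{n_0}\le3$ with bounded moments satisfies*
$$\mathcal A_T=\sum_{j<2r}h^{j/2}\,\mathbb EV_j(t_{n_0},x_{n_0},y_{n_0})+O(h^r). \tag{21}$$
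*The first term is $V_0=\int\chi(s-T)\,\mathbb E[\phi(q(s))\mid X(t)=x]\,ds$. If $f$ is admissible, the remainder is uniform in $T$, and for $t\le3$ the gradients of the $V_j$ are bounded by $e^{-\delta T}$ times a fixed polynomial.*

*Proof.* Let $\mathcal T$ be the transition operator of $(t_n,x_n,y_n)$. Taylor expansion gives $\mathcal T\sim\sum_jh^{j/2}\mathcal T_j$.

At $h=0$, the variables $(t,x)$ are frozen and $y$ is overwritten after $k+1$ steps. Hence $\Pi=\mathcal T_0^{k+1}$ maps into functions of $(t,x)$. For such a function $u$,
$$\mathcal T_0u=u,\qquad\mathcal T_1u=0,\qquad\mathcal T_2u=(\partial_t+\mathcal L_t)u,$$
where $\mathcal L_t$ is the generator with force $\chi_0(t)f$. The higher terms and the remainders involve only derivatives of $u$.

Assume first that $f$ is admissible. Let $\mathcal S$ be the class of smooth functions $H(t,x,y)$ that are polynomial in $y$, vanish for $t\ge T+1$, and are bounded, as is each of their derivatives, by $e^{-\delta(T-t)}$ times a polynomial in $(x,y)$ independent of $T$. For $H\in\mathcal S$, Lemma 5.2 shows that
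$$\Sigma(H)=h\sum_{n\ge n_0}\mathbb EH(t_n,x_n,y_n)$$
is bounded uniformly in $h$ and $T$. Set
$$U=\sum_{i=0}^k\mathcal T_0^iH,\qquad u(t,x)=\int_t^\infty\mathbb E\big[\Pi H(s,X(s))\mid X(t)=x\big]\,ds.$$
Then $U-\mathcal T_0U=H-\Pi H$ and $\mathcal T_2u=-\Pi H$. The function $U$ belongs to $\mathcal S$. So do the derivatives of $u$: for space derivatives this follows from (5), and for time derivatives from the equation for $u$.

Telescoping the sums $\Sigma(U-\mathcal TU)$ and $\Sigma(u-\mathcal Tu)$ gives
$$\Sigma(H)=\mathbb E(u+hU)(t_{n_0},x_{n_0},y_{n_0})+\sum_{j=1}^{2r-1}h^{j/2}\,\Sigma(\mathcal T_jU+\mathcal T_{j+2}u)+O(h^r).$$
The functions in the last sum belong to $\mathcal S$, so the formula can be iterated. Expand $\chi(t-T)\phi(Y)$ in powers of $\sqrt h$ using (20), and apply the formula to each coefficient. This proves (21) and the bounds on the $V_j$.

For fixed $T$, Gronwall's lemma replaces (5) and Lemma 5.2, so (4) is not needed. $\square$

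### 5.3 Vanishing of the error terms

Let $\eta(t)$ and $\eta_n$ be the exact and numerical positions for $f=0$. Define
$$\Gamma(t)=\frac{\sigma^2}2|t|\quad(m=1),\qquad\Gamma(t)=\frac{\sigma^2}{2\gamma^3}\big(\gamma|t|-1+e^{-\gamma|t|}\big)\quad(m=2).$$

**Lemma 5.4.** *There is a centered Gaussian law for $(x_0,y_0)$, with independent coordinates and a covariance that is smooth in $\sqrt h$, with the following property. Start the SDE from the limit of the law of $x_0$ as $h\to0$. Then, in each coordinate and for $n,n'>k$,*
$$\mathbb E\eta_n^2=\mathbb E\eta(t_n)^2,\qquad\tfrac12\mathbb E(\eta(t)-\eta(s))^2=\Gamma(t-s),$$
$$\tfrac12\mathbb E(\eta_n-\eta_{n'})^2=\Gamma^h_{n-n'},\qquad\text{where}\quad\Gamma^h_j=\Gamma(jh)-\sigma^2h^{2m-1}g_j.$$

Fix $T$ and an even function $\chi_*\in C_c^\infty$ equal to one on $[-T-1,T+1]$. For $a\in\mathbb R$, define two pairs of kernels:
$$K_2(t)=\chi_*(t)e^{a\Gamma(t)},\qquad K_2^h(jh)=\chi_*(jh)e^{a\Gamma_j^h},$$
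$$K_1(t)=1_{t>0}\,\kappa(t)K_2(t),\qquad K_1^h(jh)=1_{j>0}\,w_j\kappa(jh)K_2^h(jh).$$
Their Fourier transforms are $\hat K(\omega)=\int K(t)e^{-i\omega t}dt$ and $\hat K^h(\omega)=h\sum_jK^h(jh)e^{-i\omega jh}$. Conditions (16), (18) and (19) are chosen to give the next lemma.

**Lemma 5.5.** *For $s=1,2$ we have $|\hat K_s(\omega)|\le C\langle\omega\rangle^{-sm}$, and*
$$|\hat K_s^h(\omega)-\hat K_s(\omega)|\le C(h\langle\omega\rangle)^r\langle\omega\rangle^{-sm}\qquad\text{for }|\omega|\le\pi/h.$$

This lemma involves only two times. We now show that it controls any number of times. The reason is that every cycle of a simple graph has at least three edges.

**Lemma 5.6.** *Orient the edges of the complete graph on $\{0,\dots,n\}$ and fix a spanning tree. Attach a kernel $K_e$ of type $K_1$ to each tree edge and of type $K_2$ to every other edge, with arbitrary parameters $a$. Let $\varphi_0,\dots,\varphi_n\in C_c^\infty(\mathbb R)$. Then*
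$$h^{n+1}\!\!\sum_{s\in(h\mathbb Z)^{n+1}}\prod_i\varphi_i(s_i)\prod_{e=(i,l)}K_e^h(s_i-s_l)=\int\prod_i\varphi_i(s_i)\prod_{e=(i,l)}K_e(s_i-s_l)\,ds+O\big(h^r\log\tfrac1h\big).$$

*Proof.* By Fourier inversion on each edge, the integral is a constant multiple of
$$\int\prod_e\hat K_e(\omega_e)\prod_i\hat\varphi_i(\nu_i)\,d\omega,$$
where $\nu_i$ is the signed sum of the frequencies at vertex $i$. This is justified by mollifying the kernels and using the integrable majorant below. The sum has the same representation, with $\omega_e$ taken modulo $2\pi/h$, with $\hat K_e^h$, and with $\hat\varphi_i$ periodized.

By Lemma 5.5, both integrands are bounded by a multiple of
$$\mathcal M=\prod_{e\text{ in the tree}}\langle\omega_e\rangle^{-m}\prod_{\text{other }e}\langle\omega_e\rangle^{-2m}\prod_{i=1}^n\langle\nu_i\rangle^{-r-1}.$$
In the periodic case, $|\cdot|$ means the distance to $(2\pi/h)\mathbb Z$. The frequencies outside the tree, together with $\nu_1,\dots,\nu_n$, form a volume preserving system of coordinates. Hence $\mathcal M$ is integrable. We claim that, in both cases,
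$$\int_{\max_e|\omega_e|\ge\Omega}\mathcal M\le C\Omega^{-r}\qquad(\Omega\ge1). \tag{22}$$

Let $1/\delta$ exceed the total number of edges and vertices. The region where $|\nu_i|\ge\delta\Omega$ for some $i\ge1$ contributes $O(\Omega^{-r})$. Outside this region, call an edge *large* if $|\omega_e|\ge\delta\Omega$. An edge with $|\omega_e|\ge\Omega$ then lies on a cycle of large edges. Otherwise it would be the only large edge across some cut, and summing the $\nu_i$ over the side of the cut not containing $0$ would give $|\omega_e|<\Omega$.

For each of the finitely many possible cycles, integrate in the coordinates above. A tree edge of the cycle gives a factor $O(\Omega^{-m})$. Any other edge of the cycle gives $O(\Omega^{1-2m})$ after integration, and $2m-1\ge m$. The cycle has at least three edges, of which at least one is outside the tree. The product is therefore $O(\Omega^{1-2m}\Omega^{-2m})=O(\Omega^{-r})$. This proves (22).

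By (22), the region $\max|\omega_e|\ge\delta/h$ contributes $O(h^r)$ to both expressions. On its complement, the periodization of $\hat\varphi_i$ is negligible to all orders, and the two integrands differ by at most $C(h\max\langle\omega_e\rangle)^r\mathcal M$. By (22), each of the $O(\log(1/h))$ dyadic shells contributes $O(h^r)$. $\square$

*Proof of Theorem 5.1.* Use the initial law of Lemma 5.4 in (21), and expand the Gaussian expectations in $\sqrt h$. This gives
$$\mathcal A_T=\sum_{j<2r}h^{j/2}e_j+O(h^r),\qquad e_0=\int\chi(t-T)\,\mathbb E\phi(q(t))\,dt. \tag{23}$$
We fix $T$ and show that $e_1=\dots=e_{2r-1}=0$.

*Trigonometric polynomials.* Let $f$ and $\phi$ be trigonometric polynomials, and replace $f$ by $\varepsilon f$ with $|\varepsilon|\le1$. The remainder in (23) is uniform in $\varepsilon$. We have
$$q(t)=\eta(t)+\varepsilon\int_0^t\kappa(t-s)\chi_0(s)f(q(s))\,ds,$$
$$Y_n=\eta_n+\varepsilon h\sum_{j\ge1}w_j\kappa(jh)\chi_0(t_{n-j})f(Y_{n-j}).$$
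By Gronwall's lemma, all derivatives of $q$ and $Y$ in $\varepsilon$ are bounded on $[0,T+1]$, uniformly in $h$.

Iterating these equations expresses each Taylor coefficient of $e_0$ at $\varepsilon=0$ as a finite sum of integrals indexed by rooted trees. The Taylor coefficients of $\mathcal A_T$ are the corresponding sums over the grid, with the same combinatorial factors. Each tree edge carries $\kappa$, or $w_j\kappa(jh)$ in the discrete case. Each vertex $l$ carries a smooth time cutoff and a Fourier mode $e^{i\mathbf k_l\cdot\eta(s_l)}$.

Put $\mathbf k=\sum_l\mathbf k_l$, and let $\operatorname{var}\eta(s)$ be the variance of one coordinate. Then
$$\mathbb E\prod_le^{i\mathbf k_l\cdot\eta(s_l)}=\prod_le^{-\frac12\mathbf k_l\cdot\mathbf k\,\operatorname{var}\eta(s_l)}\prod_{l<l'}e^{\mathbf k_l\cdot\mathbf k_{l'}\,\Gamma(s_l-s_{l'})}.$$
By Lemma 5.4, the same formula holds for $\eta_n$, with $\Gamma^h$ in place of $\Gamma$. All times lie in $[1,T+1]$, so Lemma 5.6 applies to each term. For every $n$ we obtain
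$$\Big|\sum_{j=1}^{2r-1}h^{j/2}e_j(\varepsilon)\Big|\le C_n\big(h^r\log\tfrac1h+|\varepsilon|^n\big). \tag{24}$$

Each $e_j$ is an entire function of $\varepsilon$. Indeed, it is built from finitely many operators $\mathcal T_i$, time integrals of evolution operators, and Gaussian integrals. On functions polynomial in $y$, the $\mathcal T_i$ are polynomial in $\varepsilon$. By Girsanov's formula, the evolution operators are expectations over the free process with the weight
$$\exp\Big(\frac\varepsilon\sigma\int\chi_0f(\eta)\cdot dW-\frac{\varepsilon^2}{2\sigma^2}\int|\chi_0f(\eta)|^2dt\Big).$$
This weight and its derivatives in the initial point are entire in $\varepsilon$, with locally uniformly bounded moments.

Suppose that $j\ge1$ is the smallest index with $e_j\not\equiv0$. Then $|e_j(\varepsilon)|\ge\delta\varepsilon^l$ for some $l$ and all small $\varepsilon>0$. Choosing $\sqrt h=\varepsilon^{l+1}$ and $n$ large contradicts (24). Hence $e_j(1)=0$ for $1\le j<2r$.

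*General data.* Cutting off at a large radius, periodizing, and taking Fejér means gives trigonometric approximations of $f$ and $\phi$. They converge locally uniformly with all derivatives. The derivatives of positive order of the forces remain uniformly bounded, and those of the test functions retain uniform polynomial bounds. Each operation defining $e_j$ is continuous under this convergence, by dominated convergence. Thus $e_j=0$ for $1\le j<2r$ in general.

*The long time limit.* For admissible $f$, we now have $|\mathcal A_T-e_0|\le Ch^r$ uniformly in $T$. By (5), $e_0\to\mu(\phi)$ as $T\to\infty$.

Finally, apply (21) with $t_{n_0}\in[2,3]$ both to this solution and to the stationary solution of Lemma 5.2. The two values of $\mathcal A_T$ differ by $O(h^r+e^{-\delta T})$. For the stationary solution, $\mathcal A_T$ is the stationary mean of $\phi(Y_n)$ multiplied by $h\sum_n\chi(t_n-T)=1+O(h^r)$. Letting $T\to\infty$ completes the proof. $\square$

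## 6 Conclusion

For local, separable one step methods, high order for general steady states requires high weak order, up to a change of stepsize and postprocessing. Orders above two can nevertheless be obtained with a single force evaluation per step. Strongly stable multistep methods reach exactly order three for Brownian dynamics and order seven for the position averages of Langevin dynamics.

These results are asymptotic. We have not studied error constants or stability regions, and we report no numerical experiments. The negative results do not restrict methods designed only for gradient forces. Two cases remain outside our analysis: the analogue of Theorem 3.1 for (2) when only position averages are assumed accurate, and the analogue of Theorem 4.1 for weakly stable methods.

## 7 Appendix

*Proof of Lemma 2.2.* Smoothness of the transition density follows from Hörmander's theorem [9]. By Girsanov's theorem, $P_1(x,\cdot)$ is equivalent to a nondegenerate Gaussian law, which gives full support. By (4), all powers of $\mathcal V=1+x^TMx$ are Lyapunov functions.

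For $z\in\mathbb R^{md}$, choose a polynomial path $\ell_z$, linear in $z$, whose derivatives of order less than $m$ equal $z$ at $t=0$ and vanish at $t=1$. Comparing $q$ with $q+\ell_z$ gives
$$P_1\psi(x+z)=\mathbb E\Big[\psi(X^x(1))\exp\Big(-\int_0^1u\cdot dW-\frac12\int_0^1|u|^2dt\Big)\Big],$$
where $\sigma u=\Lambda(d/dt)\ell_z+f(q)-f(q+\ell_z)$. For bounded $z$, the process $u$ and its derivatives in $z$ are bounded. In particular, on each sublevel set of $\mathcal V$, the laws $P_1(x,\cdot)$ are at total variation distance uniformly less than one from each other.

Harris' theorem, in the form given in [8], states that this property and the Lyapunov condition imply the existence of a unique invariant measure, with $\|P_t(x,\cdot)-\mu\|_{TV}\le Ce^{-\delta t}\mathcal V(x)$. The Cauchy–Schwarz inequality and the moment bounds then give (5) for $l=0$. For $l\ge1$ and $t\ge1$, differentiate the formula above in $z$, with $\psi$ replaced by $P_{t-1}\psi-\mu(\psi)$. For $t\le1$, differentiate the stochastic flow. $\square$

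*Proof of Lemma 5.2.* From (20), $|F_n|\le C(1+|x_n|+\sqrt h|y_n|)$ and
$$x_{n+1}=x_n+hb(x_n)+\sigma\sqrt hB_h\xi_{n+1}+O\big(h^{3/2}(1+|x_n|+|y_n|)\big).$$
Taylor's formula, (4) and Young's inequality give, for each $l$ and small $h$,
$$\mathbb E\mathcal V^l(x_{n+1})\le(1-\delta h)\,\mathbb E\mathcal V^l(x_n)+Ch+Ch^{3/2}\,\mathbb E|y_n|^{2l}.$$
The bounds $\mathbb E\mathcal V^l(x_n)\le K$ and $\mathbb E|F_n|^{2l}\le C'K$ therefore propagate by induction if $C',K$ are large and $h$ is small. The chain is Feller, so averaging its laws produces a stationary solution with the same bounds.

A change of initial state adds a deterministic sequence to the convolution formula for $Y_n$. Its generating function has the form $\varpi(z)/\alpha(z)$, with $\varpi$ a polynomial. The same change is produced by shifting $(\xi_n)_{n\ge1}$ by the coefficients of $\varpi(z)/(\sigma h^{m-1/2}c(z))$, which are square summable. By the Cameron–Martin theorem, the laws of $(Y_n)_{n\ge1}$ from any two initial states are equivalent.

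For the stationary chain, the time averages converge almost surely to a function of the initial state. By the equivalence of laws, this function is constant and the convergence holds from every state. $\square$

*Proof of Lemma 5.4.* We argue coordinatewise and set the stored forces to zero. If $m=2$, write $x_n=(q_n,p_n)$ and let $(p_n)$ be the stationary autoregression driven by $(\xi_n)_{n\in\mathbb Z}$. For either value of $m$, the sequence $\eta_n$ then has stationary increments, and
$$\tfrac12\mathbb E(\eta_{n+j}-\eta_n)^2=\frac{\sigma^2h^{2m-1}}{2\pi}\int_{-\pi}^\pi(1-\cos j\theta)\frac{\hat R}{|\alpha|^2}\,d\theta.$$
The term $\hat R^0$ in (17) contributes the exact value $\Gamma(jh)$. The correction contributes $-\sigma^2h^{2m-1}g_j$.

It remains to match the variances. For $m=1$, take $x_0=Z$, an independent centered Gaussian variable. For $m=2$, the sequence $s_n=q_n+p_n/\gamma$ is a random walk, and $\operatorname{Cov}(s_n,p_n)$ obeys an affine recursion with factor $e^{-\gamma h}$. Take $s_0=a_hp_0+Z$, with $a_h$ chosen so that this covariance starts at its fixed point. The coefficient $a_h$ is smooth up to $h=0$.

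In both cases, $\mathbb E\eta_n^2$ is affine in $t_n$ for $n>k$, with the slope of $2\Gamma$ at infinity. The same is true of $\mathbb E\eta(t)^2$ for the limiting initial law. The numerical intercept is $\operatorname{Var}Z$ plus a smooth function of $h$. Choose $\operatorname{Var}Z=1+O(h)$ so that this intercept is independent of $h$. $\square$

*Proof of Lemma 5.5.* Let $H$ be smooth on $[0,\infty)$, with bounded support and $H(t)=O(t^{n-1})$, where $1\le n\le r$. Integration by parts gives $\hat H=O(\langle\omega\rangle^{-n})$. With $H_\omega=He^{-i\omega t}$ and $|\omega|\le\pi/h$, we have the Euler–Maclaurin formula
$$h\sum_{j\ge1}H_\omega(jh)-\int_0^\infty H_\omega\,dt=\sum_{l=0}^{r-2}\zeta(-l)h^{l+1}\frac{H_\omega^{(l)}(0)}{l!}+O\big(h^r\langle\omega\rangle^{r-n}\big). \tag{25}$$
To obtain this remainder, use Poisson summation to write the left side as $-hH(0)/2+\sum_{l\ne0}\hat H(\omega+2\pi l/h)$. Insert
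$$\hat H(\nu)=\sum_{l=n-1}^{r-2}H^{(l)}(0)(i\nu)^{-l-1}+O(|\nu|^{-r}),$$
and expand in $h\omega$.

*The kernel $K_1$.* Apply (25) with $H=\kappa K_2$ and $n=m$. By (16) and Taylor's formula, the term $h\sum_j(w_j-1)H_\omega(jh)$ cancels the sum on the right, up to $O(h^r\langle\omega\rangle^{r-m})$. Replacing $\Gamma$ by $\Gamma^h$ adds
$$-a\sigma^2h^{2m}\sum_{j\ge1}w_j\kappa(jh)g_j\,e^{a\Gamma(jh)-i\omega jh}+O(h^{5m-2}).$$
By (18), the Taylor terms of degree less than $m$ of the exponential drop out. What remains is $O(h^{3m-1}(h\langle\omega\rangle)^m)$. Since $m\le r-m$ and $5m-2\ge r$, the estimate follows.

*The kernel $K_2$.* Let $\Gamma_e,\Gamma_o$ be the even and odd parts of the analytic extension of $\Gamma|_{t\ge0}$. Then
$$\Gamma_o=\frac{\sigma^2t}2\quad(m=1),\qquad\Gamma_o=-\sigma^2\Big(\frac{t^3}{12}+\frac{\gamma^2t^5}{240}+\cdots\Big)\quad(m=2).$$
Write $K_2(t)=\chi_*e^{a\Gamma_e}\cosh(a\Gamma_o)+H(|t|)$, where $H=\chi_*e^{a\Gamma_e}\sinh(a\Gamma_o)$. The first term belongs to $C_c^\infty(\mathbb R)$, so its sampling error is smaller than any power of $h$. Apply (25) to $H$ with $n=2m$, at the frequencies $\pm\omega$.

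Put $G=e^{a\Gamma_e}\cos\omega t$, and let $[t^l]$ denote a Taylor coefficient at zero. Since $\sinh(a\Gamma_o)=a\Gamma_o+O(t^{6m-3})$, we find
$$\hat K_2^h-\hat K_2=2a\Big(\sum_{l\le r-2}\zeta(-l)h^{l+1}[t^l](\Gamma_oG)-\sigma^2h^{2m}\sum_{j\ge1}g_jG(jh)\Big)+O\big(h^r\langle\omega\rangle^{r-2m}\big).$$
Within this remainder, $G$ may be replaced by its Taylor polynomial of degree $2m-2$, which is even. Using $\zeta(-1)=-\frac1{12}$, $\zeta(-3)=\frac1{120}$ and $\zeta(-5)=-\frac1{252}$, conditions (19) say exactly that the bracket vanishes for $G=1$ and, if $m=2$, for $G=t^2$. $\square$
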